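\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\map}{\hat{\tau}_{\mathrm{MAP}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of the localization rates of\\ Bayesian single change-point models}
\author{Claude}
\date{Autonomous unpublished manuscript}

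\begin{document}
\maketitle

\begin{abstract}
Berlind, Cappello and Madrid Padilla showed that the posterior mode of a conjugate Gaussian model locates a change of size $\kappa$ in the mean and variance of $T$ independent sub-Gaussian observations to within $\mathcal{O}(\kappa^{-2}\log T)$. We give a short proof of this theorem. It compares the log-likelihood ratio with a Kullback--Leibler divergence, never evaluates the marginal likelihood, and needs only the inequalities of Hoeffding and Bernstein. The proof also removes a truncation of the prior and lowers the failure probability. The same argument covers changes in the variance alone, and for bounded jumps in an $\alpha$-mixing sequence it improves the rate of those authors by a factor of $\log T$. A separate short calculation recovers their result for high-dimensional mean changes.
\end{abstract}

\section{Introduction}\label{sec:intro}

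Locating an abrupt change in an ordered sample is a classical statistical problem, going back at least to \cite{Page54}. In its basic form there is one unknown index $t_0$, and we observe
\begin{equation}\label{eq:truth}
y_t=\begin{cases} z_t, & 1\le t<t_0,\\ b_0+s_0z_t, & t_0\le t\le T,\end{cases}
\qquad \E[z_t]=0,\quad \Var(z_t)=1.
\end{equation}
A Bayesian analysis, in the tradition of \cite{Chernoff64} and \cite{Smith75}, fits a Gaussian likelihood and integrates out the parameters of the jump. The result is a posterior distribution for the location, which supplies both an estimate and a credible set. Such single change-point models are the building blocks of the multiple change-point methods of \cite{Wang20}, \cite{Cappello25} and \cite{Berlind25}. We refer to the last of these papers as BCM.

The principal theoretical result of BCM, their Theorem 3, concerns a simultaneous change in mean and variance. Writing $\kappa^2=b_0^2+(s_0^2-1)^2$, it places the posterior mode within $\mathcal{O}(\kappa^{-2}\log T)$ of $t_0$, even if the noise is only sub-Gaussian and $\kappa\to0$. Their proof is the only one we know. It computes the marginal likelihood, expands a gamma function, and passes to the limit of vanishing hyperparameters. It then bounds the resulting nonlinear expression on an intersection of eight events. This takes five cases, each subdivided according to the limiting behavior of $b_0$ or $s_0$.

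These nonlinear terms are created by the integration. Before integrating, the log-likelihood is linear in the sums of $z_t$ and $z_t^2-1$, and we carry out the estimates at that stage.

\subsection{List of Contributions}

\textbf{Mean and Variance Changes}: We prove Theorems 2 and 3 of BCM by one argument. If the fitted precision is bounded, then the negative log-likelihood ratio lies between one half and three halves of a Kullback--Leibler divergence, up to $\mathcal{O}(\log T)$. A misplaced change-point makes this divergence large, because no Gaussian law is close to both regimes. It remains to bound the marginal likelihood from above by a supremum at a wrong location, and from below by the integral over a small box at $t_0$.

\textbf{Weaker Conditions}: The hyperparameters stay fixed throughout the proof, and the prior may charge every location, including those next to $T$. The failure probability for the variance and mean-variance models drops from order $\log^{-\beta}T$ to $T^{-\beta/\log\log T}$.

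\textbf{Dependent Data}: The main step is deterministic, so dependence affects only the bounds on the partial sums. For bounded jumps this gives Theorem 4 of BCM with $\log T$ in place of $\log^2T$.

\textbf{High-Dimensional Mean Changes}: We derive Theorem 1 of BCM from the formula for pooling two sample means. No concentration inequality for quadratic forms is required.

\subsection{Related Work}

Our strategy is classical. Bounding a likelihood ratio uniformly from above, and a marginal likelihood from below through the prior mass near the truth, is the standard route to posterior concentration \citep{Schwartz65,Ibragimov81,Ghosal00,Shen01}. \cite{Lian10} studies posterior convergence in change-point models. The closest antecedents of our likelihood bound are \cite{Golubev09}, who control a misspecified log-likelihood ratio by a fraction of its rate function and treat a mean change as an example, and the two-sided bracketing of \cite{Spokoiny12}. We borrow these ideas but use none of those theorems. Our contribution is an elementary implementation that allows an unknown variance, a vanishing jump, and arbitrarily short final segments. Short segments are a known difficulty for the mean-variance likelihood \citep{Fearnhead22}.

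For a variance change in Gaussian data, \cite{Cappello25} obtained an error of order $\sqrt{T}$ up to logarithms. Minimax lower bounds for mean and variance changes are given by \cite{WangYu20,WangYu21}. For univariate mean changes, \cite{Verzelen23} attain the order $\kappa^{-2}$ by penalized least squares. Our high-dimensional calculation follows the usual separation of a least-squares criterion into signal and noise, as in that paper and \cite{Bai10}.

\subsection{Outline of the Paper}

Section \ref{sec:scp} defines the models and states the results, with theorems numbered as in BCM. Section \ref{sec:discussion} comments on their scope. Appendix \ref{app:proofs} contains the proofs. A reader interested only in Theorem \ref{thm:meanvar} needs Lemmas \ref{lem:reduce} and \ref{lem:conc} and Appendices \ref{app:events}--\ref{app:main}.

\subsection{Notation}

Let $[T]:=\{1,\dots,T\}$, and let $[i,j]$ denote an interval of integers. We put $N:=T-t_0+1$ and $\Delta_T:=\min\{t_0,N\}$. The Euclidean norm is $\norm{\cdot}$. The sub-Gaussian norm is $\norm{X}_{\psi_2}:=\inf\{x>0:\E[\exp(X^2/x^2)]\le2\}$, and for a random vector it is the supremum over projections on unit vectors. We write $f\gg g$ if $g/f\to0$ as $T\to\infty$, and $f\gtrsim g$ if $g/f$ is bounded. The law of the data may vary with $T$. The hyperparameters and the constants $B\ge1$ and $\gamma,C_\pi>0$ in the hypotheses do not. The positive constants $c,C$ depend only on these fixed quantities and may change from line to line. We always take $T\ge16$.

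\section{Single Change-Point (SCP) Models}\label{sec:scp}

Each model draws a location $\tau\in[T]$ with probabilities $\pi_t$ and, independently, draws the jump from a prior $\Pi$. If $m_t:=p(\mathbf{y}_{1:T}\mid\tau=t)$ is the marginal likelihood, or evidence, then the posterior and its mode are
\[
\overline{\pi}_t\propto\pi_tm_t,\qquad \map\in\operatorname*{arg\,max}_{t\in[T]}\overline{\pi}_t .
\]
Ties may be broken arbitrarily. The hyperparameters $\omega_0,u_0,v_0$ below are any positive numbers.

\subsection{Mean Change-Point Model}

The mean-scp model takes the $\mathbf{y}_t\in\mathbb{R}^d$ to be conditionally independent with laws $\mathcal{N}_d(\mathbf{b}\ind{t\ge\tau},\bLam^{-1})$. The matrix $\bLam$ is known, and $\mathbf{b}\sim\mathcal{N}_d(\mathbf{0},\omega_0^{-1}\mathbf{I})$.

\subsection{Variance and Mean-Variance Change-Point Models}

Here $d=1$. The observations are conditionally independent, with law $\mathcal{N}(0,1)$ for $t<\tau$ and $\mathcal{N}(b,s^{-1})$ for $t\ge\tau$. The precision $s$ has a gamma prior with shape $u_0$ and rate $v_0$. The var-scp model fixes $b=0$, and the meanvar-scp model takes $b\mid s\sim\mathcal{N}(0,(\omega_0s)^{-1})$.

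\subsection{Single Change-Point Theory}

The models only serve to define $\map$, and the data need not be Gaussian. For independent data, all we ask of the location prior is
\begin{equation}\label{eq:prior}
\pi_{t_0}\ge T^{-C_\pi}.
\end{equation}

\subsubsection{Mean-SCP Localization Rate in High Dimensions}

\begin{assumption}[Detectable Mean Change]\label{as:mean}
We have $\E[\mathbf{y}_t]=\mathbf{b}_0\ind{t\ge t_0}$ and $\Var(\mathbf{y}_t)=\bLam^{-1}$, where the eigenvalues of $\bLam$ lie between $B^{-1}$ and $B$. With $\kappa:=\norm{\bLam^{1/2}\mathbf{b}_0}$, the spacing satisfies $\Delta_T\gtrsim\log T$ and $\Delta_T\kappa^2\gg d\log T$.
\end{assumption}

BCM impose the eigenvalue bounds in their Appendix A.3.

\begin{theorem}[Mean-SCP Localization Rate]\label{thm:mean}
Suppose that the $\mathbf{y}_t$ are independent with $\norm{\mathbf{y}_t-\E[\mathbf{y}_t]}_{\psi_2}\le B$, and that Assumption \ref{as:mean} and \eqref{eq:prior} hold. For each $\beta>0$ there is a constant $C_\beta$ such that, for all large $T$, the mean-scp model satisfies
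\[
\Pr\left(|\map-t_0|\le\frac{C_\beta\log T}{\norm{\bLam^{1/2}\mathbf{b}_0}^2}\right)\ge1-T^{-\beta}.
\]
\end{theorem}

Both $d$ and $\kappa$ may diverge. If $\kappa^2\gg\log T$, the conclusion is that $\map=t_0$.

\subsubsection{Var-SCP and MeanVar-SCP Localization Rates}

\begin{assumption}[Detectable Mean or Scale Change]\label{as:scale}
The data follow \eqref{eq:truth} with $B^{-1}\le s_0\le B$. With $\kappa^2:=b_0^2+(s_0^2-1)^2$, the spacing satisfies $\Delta_T\kappa^2\gg\log T$.
\end{assumption}

\begin{theorem}[Var-SCP Localization Rate]\label{thm:var}
Suppose that the $y_t$ are independent with $\norm{y_t}_{\psi_2}\le B$, that Assumption \ref{as:scale} holds with $b_0=0$, and that \eqref{eq:prior} holds. For each $\beta>0$ there is a constant $C_\beta$ such that, for all large $T$, the var-scp model satisfies
\[
\Pr\left(|\map-t_0|\le\frac{C_\beta\log T}{(s_0^2-1)^2}\right)\ge1-T^{-\beta/\log\log T}.
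\]
\end{theorem}

\begin{theorem}[MeanVar-SCP Localization Rate]\label{thm:meanvar}
Suppose that the $y_t$ are independent with $\norm{y_t}_{\psi_2}\le B$, and that Assumption \ref{as:scale} and \eqref{eq:prior} hold. For each $\beta>0$ there is a constant $C_\beta$ such that, for all large $T$, the meanvar-scp model satisfies
\[
\Pr\left(|\map-t_0|\le\frac{C_\beta\log T}{b_0^2+(s_0^2-1)^2}\right)\ge1-T^{-\beta/\log\log T}.
\]
\end{theorem}

\begin{remark}[Comparison with BCM]\label{rmk:compare}
These statements contain Theorems 2 and 3 of BCM. Either of their detectability assumptions gives Assumption \ref{as:scale}, since they take $s_0=1$ when their scale assumption is not in force (their Appendix A.5). Their denominator $\max\{\min\{b_0^2,b_0^2/s_0^2\},(s_0^2-1)^2\}$ is at most $\kappa^2$. Their failure probability has order $T^{-\beta}+\log^{-\beta}T$, which dominates ours, and its constants absorb small values of $T$. Finally, their proof takes $\pi_t=0$ on the last $\mathcal{O}(\log\log T)$ indices and $|\log\pi_t|\le C_\pi\log T$ elsewhere. Such a prior satisfies \eqref{eq:prior}, because $t_0$ is not among those indices.
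\end{remark}

\begin{remark}[Bounded Jump]\label{rmk:bounded}
As in BCM, the norm in Theorem \ref{thm:meanvar} is that of the uncentered observation, so $|b_0|\le B$. The theorem would be false with a centered norm. To see this, let the $z_t$ be random signs, $b_0=N=\lceil\log T\rceil$ and $\omega_0=u_0=v_0=1$. With $n=T-t+1$, conjugacy gives
\[
m_t\propto\frac{\Gamma(1+n/2)}{\sqrt{1+n}\;\overline{v}_t^{\,1+n/2}}\exp\Big(-\frac12\sum_{i<t}y_i^2\Big),\qquad
\overline{v}_t=1+\frac12\min_b\Big\{b^2+\sum_{i\ge t}(y_i-b)^2\Big\}.
\]
Uniformly over the signs, $\overline{v}_{t_0}\sim N^2/2$ and $\overline{v}_{t_0-1}\sim N^2$. Hence $m_{t_0-1}/m_{t_0}=2^{-N/2+o(N)}\ge T^{-1/2}$ for large $T$. If $\pi_{t_0-1}=1/2$ and the remaining mass is uniform, then $\map\ne t_0$, although $\kappa^{-2}\log T\to0$.
\end{remark}

\subsubsection{Localization Rate with Dependent Data}

\begin{assumption}[Mixing Noise]\label{as:mix}
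In \eqref{eq:truth}, we have $|b_0|\le B$, $B^{-1}\le s_0\le B$ and $\E[|z_t|^{4+\gamma}]\le B$. Each of $\{z_t\}_{t<t_0}$ and $\{z_t\}_{t\ge t_0}$ has $\alpha$-mixing coefficients $\alpha_j\le e^{-\gamma j}$.
\end{assumption}

By a \emph{univariate SCP model} we mean the meanvar-scp model, the var-scp model when $b_0=0$, or the mean-scp model with $d=1$ and $\bLam=1$ when $s_0=1$. In each case $\kappa^2=b_0^2+(s_0^2-1)^2$.

\begin{theorem}[$\alpha$-Mixing Localization Rate]\label{thm:mix}
Let Assumption \ref{as:mix} hold and let $a_T\to\infty$. If $\Delta_T\kappa^2\gg a_T\log T$ and $\pi_{t_0}\ge T^{-C_\pi a_T}$, then for all large $T$ each univariate SCP model satisfies
\[
\Pr\left(|\map-t_0|\le\frac{Ca_T\log T}{\kappa^2}\right)\ge1-\frac{C}{a_T}.
\]
\end{theorem}

Replacing $a_T$ by $a_T\log T$ gives Theorem 4 of BCM for bounded $b_0$. Their treatment of dependent data also considers $|b_0|\to\infty$, which Theorem \ref{thm:mix} does not cover.

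\subsection{Credible Sets}

Let $\mathcal{CS}(\alpha)$ be a smallest subset of $[T]$ with posterior mass at least $1-\alpha$.

\begin{corollary}\label{cor:cs}
Fix $\alpha\in(0,1)$, and let $\epsilon_T$ be the error bound in any of Theorems \ref{thm:mean}--\ref{thm:mix}. Under the hypotheses of that theorem and for large $T$, we have $|\mathcal{CS}(\alpha)|\le2\epsilon_T+1$ with at least the probability stated there.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Conjugacy makes the SCP posteriors cheap to compute, but the proof of Theorem \ref{thm:meanvar} does not use it. The proof applies to any fixed prior on $(b,s)$ that has a positive continuous density and satisfies $\int s^n\,d\Pi\le(Cn)^n$ for all $n\ge1$. The moment condition is needed only for locations very close to $T$, where it takes the place of truncation.

The factor $\log T$ comes from union bounds, from the prior mass of a small box, and from the latitude in \eqref{eq:prior}. We have not tried to remove it. Our results also concern a single change only, and give no guarantee for the variational approximation with which BCM fit several.

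\newpage
\appendix
\section{Proofs of Localization Rates}\label{app:proofs}

\subsection{Reduction to an Evidence Inequality}

Throughout, $L\ge\log T$ is a level to be chosen later, and the constants $c,C$ do not depend on it. In each setting we prove that, with high probability,
\begin{equation}\label{eq:key}
\log\frac{m_t}{m_{t_0}}\le C_0L-c_0\kappa^2\min\{|t-t_0|,N\}\qquad\text{for all }t\in[T],
\end{equation}
where $c_0,C_0>0$ are constants of the same kind.

\begin{lemma}\label{lem:reduce}
Suppose that \eqref{eq:key} holds, that $\pi_{t_0}\ge e^{-C_\pi L}$, and that $\epsilon_T:=(C_0+C_\pi+1)L/(c_0\kappa^2)$ is at most $N$. Then $\sum_{|t-t_0|>\epsilon_T}\overline{\pi}_t\le\overline{\pi}_{t_0}/T$. In particular, $|\map-t_0|\le\epsilon_T$.
\end{lemma}

\begin{proof}
If $|t-t_0|>\epsilon_T$, then $\overline{\pi}_t/\overline{\pi}_{t_0}\le\pi_t\exp(C_\pi L+C_0L-c_0\kappa^2\epsilon_T)=\pi_te^{-L}$. Sum over these $t$.
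\end{proof}

The condition $\epsilon_T\le N$ holds for large $T$ whenever $\Delta_T\kappa^2\gg L$.

\subsection{Concentration Results}

We quote two standard results. The first consists of the inequalities of Hoeffding and Bernstein.

\begin{lemma}[{\citealp[Sections 2.6--2.8]{Vershynin18}}]\label{lem:conc}
Let $X_1,\dots,X_n$ be independent and centered, with $\norm{X_i}_{\psi_2}\le K$. With constants depending only on $K$, we have $\norm{\sum_iX_i}_{\psi_2}\le C\sqrt n$ and, for all $x>0$,
\[
\Pr\Big(\Big|\sum_iX_i\Big|>x\Big)\le2e^{-cx^2/n},\qquad
\Pr\Big(\Big|\sum_i(X_i^2-\E[X_i^2])\Big|>x\Big)\le2e^{-c\min\{x^2/n,\,x\}}.
\]
\end{lemma}

The second is used only for Theorem \ref{thm:mix}. The mixing coefficient $\alpha_j$ of a sequence $\{X_i\}$ is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over all $m$, all $E\in\sigma(X_i:i\le m)$ and all $F\in\sigma(X_i:i\ge m+j)$.

\begin{lemma}[\citealp{McLeish75,Rio95}]\label{lem:max}
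Let $X_1,\dots,X_n$ be centered, with $\alpha_j\le e^{-\gamma j}$ and $\E[|X_i|^r]\le K$ for some $r>2$. Then $\E[\max_{m\le n}(X_1+\dots+X_m)^2]\le Cn$, where $C$ depends only on $\gamma$, $r$ and $K$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:mean}}

Put $\bth_0:=\bLam^{1/2}\mathbf{b}_0$ and $\mathbf{x}_i:=\bLam^{1/2}\mathbf{y}_i=\bth_0\ind{i\ge t_0}+\mathbf{z}_i$, so that $\norm{\bth_0}=\kappa$ and $\norm{\mathbf{z}_i}_{\psi_2}\le C$. The prior precision of $\bLam^{1/2}\mathbf{b}$ is $\mathbf{W}:=\omega_0\bLam^{-1}$, whose eigenvalues are at most $w:=\omega_0B$. Let $\mathbf{P}_n:=n\mathbf{I}+\mathbf{W}$. Completing the square shows that, up to a term not depending on $t$,
\[
2\log m_t=\mathbf{S}^\top\mathbf{P}_n^{-1}\mathbf{S}-\log\det\mathbf{P}_n,\qquad n=T-t+1,\quad\mathbf{S}=\sum_{i\ge t}\mathbf{x}_i .
\]

\paragraph{Pooling.} Fix $t\ne t_0$, and let $t_-<t_+$ be $t$ and $t_0$ in increasing order. Let $p$ and $h$ be the lengths of $[t_+,T]$ and $[t_-,t_+-1]$, let $\mathbf{U}$ and $\mathbf{V}$ be the respective sums of the $\mathbf{z}_i$, and put $q:=p+h$. The posterior mean from the first interval and the sample mean of the second are
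\[
\hat{\bth}=\bth_0+\mathbf{P}_p^{-1}(\mathbf{U}-\mathbf{W}\bth_0),\qquad
\overline{\mathbf{x}}=\mathbf{g}+\mathbf{V}/h,\quad\text{where }\mathbf{g}:=\bth_0\ind{t>t_0}.
\]
The symmetric matrix $\mathbf{R}:=\mathbf{P}_p\mathbf{P}_q^{-1}=\mathbf{I}-h\mathbf{P}_q^{-1}$ has eigenvalues between $p/q$ and $1$. Write $\norm{\mathbf{v}}_{\mathbf{R}}^2:=\mathbf{v}^\top\mathbf{R}\mathbf{v}$. Applying the identity $\frac{(Pa+hx)^2}{P+h}-Pa^2=hx^2-\frac{hP}{P+h}(x-a)^2$ in an eigenbasis of $\mathbf{W}$ gives
\begin{align}
2\log\frac{m_{t_-}}{m_{t_+}}
&=h\norm{\overline{\mathbf{x}}}^2-h\norm{\overline{\mathbf{x}}-\hat{\bth}}_{\mathbf{R}}^2+\log\det\mathbf{R}\notag\\
&=A_1^2-A_2^2+2\langle\bxi,\mathbf{V}\rangle+\mathbf{V}^\top\mathbf{P}_q^{-1}\mathbf{V}+\log\det\mathbf{R},\label{eq:pool}
\end{align}
where $A_1:=\sqrt h\norm{\mathbf{g}}$, $A_2:=\sqrt h\norm{\mathbf{g}-\hat{\bth}}_{\mathbf{R}}$ and $\bxi:=\mathbf{g}-\mathbf{R}(\mathbf{g}-\hat{\bth})$. Note that $\sqrt h\norm{\bxi}\le A_1+A_2$.

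\paragraph{Event bounds.} With probability at least $1-6Te^{-cL}$, for every $t\ne t_0$,
\begin{equation}\label{eq:hd-event}
\norm{\mathbf{U}}^2\le pdL,\qquad\norm{\mathbf{V}}^2\le hdL,\qquad|\langle\bxi,\mathbf{V}\rangle|\le\sqrt{hL}\,\norm{\bxi}.
\end{equation}
Indeed, Lemma \ref{lem:conc} gives $\E[\exp(cU_j^2/p)]\le2$ for each coordinate of $\mathbf{U}$. Convexity yields $\E[\exp(c\norm{\mathbf{U}}^2/(pd))]\le2$, and Markov's inequality applies. The same holds for $\mathbf{V}$. The third bound is Hoeffding's inequality conditional on $\mathbf{U}$, which determines $\bxi$ and is independent of $\mathbf{V}$.

\paragraph{Comparison of terms.} Assume \eqref{eq:hd-event} and set $\rho^2:=hN\kappa^2/q$. Since $q\le h+N$, we have $\rho^2\ge\kappa^2\min\{h,N\}/2$. Take $L$ to be a large multiple of $\log T$, so that $6Te^{-cL}\le T^{-\beta}$. By Assumption \ref{as:mean}, $\eta:=dL/(N\kappa^2)+w^2/N$ is at most $1/32$ for large $T$.

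We have $\log(q/p)\le2(h/q)\log T$: use $\log(q/p)\le h/p$ if $p\ge q/2$, and $2h/q>1$ otherwise. The last two terms of \eqref{eq:pool} have opposite signs, so their sum is at most $2hdL/q\le2\eta\rho^2\le\rho^2/16$ in absolute value. Also,
\[
h\norm{\hat{\bth}-\bth_0}_{\mathbf{R}}^2\le\frac{h}{pq}\norm{\mathbf{U}-\mathbf{W}\bth_0}^2\le\frac{2h}{q}(dL+w^2\kappa^2)=2\eta\rho^2\le\frac{\rho^2}{16}.
\]
If $t>t_0$, then $q=N$, so $A_1=\rho$ and $A_2\le\rho/4$. If $t<t_0$, then $p=N$, so $A_1=0$ and $A_2\ge\sqrt{hp/q}\,\kappa-\rho/4=3\rho/4$. In both cases $A:=\max\{A_1,A_2\}\ge3\rho/4$, and \eqref{eq:pool} gives
\[
2\log\frac{m_{t_0}}{m_t}\ge\frac{15}{16}A^2-\frac52A\sqrt L-\frac{\rho^2}{16}
\ge\frac34A^2-3A\sqrt L\ge\frac{A^2}{2}-9L\ge\frac{\rho^2}{4}-9L .
\]
This proves \eqref{eq:key} with $C_0=5$ and $c_0=1/16$, and Lemma \ref{lem:reduce} completes the proof. \qed

\subsection{Theorem \ref{thm:meanvar} Event Bounds}\label{app:events}

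A \emph{block} is a nonempty subinterval of $[T]$ of the form $[t,t_0-1]$, $[t_0,t-1]$, or $[t,T]$ with $t\ge t_0$. Each block lies within one regime, and there are at most three blocks of each length. For a block $I$, let
\[
U_I:=\sum_{i\in I}z_i,\qquad V_I:=\sum_{i\in I}(z_i^2-1).
\]
Put $k:=L/\log(eL)$, so that $1\le k\le L$. Let $\mathcal{E}$ be the event that every block satisfies
\begin{gather}
|U_I|\le\sqrt{|I|L}\quad\text{and}\quad|V_I|\le\sqrt{|I|L}+L,\label{eq:E1}\\
\max\{|U_I|,|V_I|\}\le|I|/2\quad\text{if }|I|\ge k.\label{eq:E2}
\end{gather}

\begin{lemma}\label{lem:event}
Under the hypotheses of Theorem \ref{thm:var} or \ref{thm:meanvar}, $\Pr(\mathcal{E}^c)\le CTe^{-cL}+Ce^{-ck}$.
\end{lemma}

\begin{proof}
Since $\norm{y_i}_{\psi_2}$, $|b_0|$ and $s_0^{-1}$ are at most $B$, we have $\norm{z_i}_{\psi_2}\le C$. By Lemma \ref{lem:conc}, a block of length $n$ violates \eqref{eq:E1} with probability at most $4e^{-cL}$, and \eqref{eq:E2} with probability at most $4e^{-cn}$. Sum the first bound over all blocks and the second over those with $n\ge k$.
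\end{proof}

\subsection{Proof of Theorems \ref{thm:var} and \ref{thm:meanvar}}\label{app:main}

\begin{proposition}\label{prop:key}
If $|b_0|\le B$ and $B^{-1}\le s_0\le B$, then \eqref{eq:key} holds on $\mathcal{E}$ for each univariate SCP model.
\end{proposition}

\begin{proof}
Let $\ell(t,b,s)$ be the Gaussian log-likelihood at $(t,b,s)$ minus its value at $(t_0,b_0,s_0^{-2})$. Only ratios of the $m_t$ matter, so we may take $m_t=\int e^{\ell(t,b,s)}\,d\Pi$. Put $M:=8B^2$ and $h:=|t-t_0|$.

\medskip\noindent\textbf{Step 1: for $s\le M$, the log-likelihood is comparable to a divergence.}
Suppose that $y_i=\mu+\sigma z_i$ on a block $I$, and that we fit $\mathcal{N}(b,s^{-1})$ there. With $\lambda:=s\sigma^2$ and $\delta:=\sqrt s\,(b-\mu)$, the contribution of $I$ to $\ell$ is
\begin{equation}\label{eq:block}
\frac12\sum_{i\in I}\Big\{\log\lambda+z_i^2-(\sqrt\lambda z_i-\delta)^2\Big\}
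=-|I|D+\frac{1-\lambda}{2}V_I+\sqrt\lambda\,\delta\,U_I .
\end{equation}
Here $D:=\frac12(\lambda-1-\log\lambda+\delta^2)$ is the divergence $\mathrm{KL}(\mathcal{N}(\mu,\sigma^2)\,\|\,\mathcal{N}(b,s^{-1}))$. For $s\le M$ we have $\lambda\le MB^2$. On this range the second derivative of $\lambda-1-\log\lambda$ is bounded below, so
\begin{equation}\label{eq:curv}
D\ge c\{(\lambda-1)^2+\delta^2\}.
\end{equation}
By \eqref{eq:E1} and \eqref{eq:curv}, the last two terms of \eqref{eq:block} have total absolute value at most $C\sqrt{|I|DL}+CL\le|I|D/2+CL$.

Write $D_0(b,s)$ and $D_1(b,s)$ for $D$ when $(\mu,\sigma)$ equals $(0,1)$ and $(b_0,s_0)$, respectively. Observations before $\min\{t,t_0\}$ contribute nothing to $\ell$, and the rest form at most two blocks. Adding their contributions gives, for all $t$, all $b$ and all $s\le M$,
\begin{equation}\label{eq:sandwich}
-\tfrac32\mathcal{K}-CL\le\ell(t,b,s)\le-\tfrac12\mathcal{K}+CL,\qquad
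\mathcal{K}:=\begin{cases}hD_0(b,s)+ND_1(b,s),&t\le t_0,\\ hD_1(0,1)+(N-h)D_1(b,s),&t>t_0.\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 2: no Gaussian law fits both regimes.}
By the triangle inequality and $|1-\sqrt s|\le|1-s|$,
\[
|s_0^2-1|\le|ss_0^2-1|+B^2|s-1|,\qquad|b_0|\le\sqrt s\,|b|+\sqrt s\,|b-b_0|+B|s-1|.
\]
Together with \eqref{eq:curv}, this gives $D_0(b,s)+D_1(b,s)\ge c\kappa^2$ for all $b$ and all $s\le M$. In particular $D_1(0,1)\ge c\kappa^2$, because $D_0(0,1)=0$. Thus $\mathcal{K}\ge c\kappa^2\min\{h,N\}$ on either side of $t_0$, and
\begin{equation}\label{eq:sup}
\ell^*(t):=\sup_{b\in\mathbb{R},\,0<s\le M}\ell(t,b,s)\le CL-c\kappa^2\min\{h,N\}.
\end{equation}

\medskip\noindent\textbf{Step 3: $\log m_t\le\ell^*(t)+CL$.}
Let $n:=T-t+1$. For all $b$ and all $s>0$,
\begin{equation}\label{eq:tail}
\ell(t,b,s)=\ell(t,0,1)+\frac12\sum_{i\ge t}y_i^2+\frac n2\log s-\frac s2\sum_{i\ge t}(y_i-b)^2 .
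\end{equation}
The interval $[t,T]$ is a union of at most two blocks. If $n\ge2k$, one of them has length $|I|\ge n/2\ge k$, and \eqref{eq:E2} gives
\[
\sum_{i\ge t}(y_i-b)^2\ge\frac1{B^2}\min_x\sum_{i\in I}(z_i-x)^2=\frac1{B^2}\Big(|I|+V_I-\frac{U_I^2}{|I|}\Big)\ge\frac{|I|}{4B^2}\ge\frac nM .
\]
So \eqref{eq:tail} is nonincreasing in $s$ for $s\ge M$. Hence $\ell(t,b,s)\le\ell^*(t)$ for all $(b,s)$, and $\log m_t\le\ell^*(t)$.

If $n<2k$, drop the last term of \eqref{eq:tail} and integrate. We have $\ell(t,0,1)\le\ell^*(t)$, and $\sum_{i\ge t}y_i^2\le2B^2\sum_{i\ge t}(1+z_i^2)\le CL$ by \eqref{eq:E1}. The gamma prior has $\int s^n\,d\Pi\le\{(u_0+n)/v_0\}^n$, and the mean-scp prior has $s=1$. Therefore $\int s^{n/2}\,d\Pi\le(CL)^k\le e^{CL}$ by the Cauchy--Schwarz inequality and the choice of $k$. The claim follows.

\medskip\noindent\textbf{Step 4: $\log m_{t_0}\ge-CL$.}
Consider the box $G:=\{|b-b_0|\le T^{-1},\ 0\le s-s_0^{-2}\le T^{-1}\}$. It lies in a fixed compact subset of $\mathbb{R}\times(0,\infty)$, on which the prior density of the free parameters is bounded below, so $\Pi(G)\ge cT^{-2}$. On $G$ we have $s\le M$ and $D_1(b,s)\le C/T$, so \eqref{eq:sandwich} gives $\ell(t_0,b,s)\ge-CL$. Thus $m_{t_0}\ge cT^{-2}e^{-CL}$, and the claim follows from $L\ge\log T$.

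\medskip
Steps 3 and 4 and \eqref{eq:sup} give \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:var} and \ref{thm:meanvar}]
Take $L=H\log T$ with a constant $H\ge1$. For large $T$ we have $k\ge H\log T/(2\log\log T)$. If $H$ is large enough in terms of $\beta$, Lemma \ref{lem:event} then gives $\Pr(\mathcal{E}^c)\le T^{-\beta/\log\log T}$ for large $T$. On $\mathcal{E}$, apply Proposition \ref{prop:key} and Lemma \ref{lem:reduce}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

Take $L=a_T\log T$. For large $T$ we have $\log T\le L\le T$, since $\kappa$ is bounded and $\Delta_T\kappa^2\gg L$. By Proposition \ref{prop:key} and Lemma \ref{lem:reduce}, it suffices to show that $\Pr(\mathcal{E}^c)\le C/a_T$.

Within each of the three families of blocks, $U_I$ and $V_I$ are the partial sums $S_n$ of $z_i$ or of $z_i^2-1$ over one regime, read forward or backward. Neither squaring nor time reversal increases the mixing coefficients, so Lemma \ref{lem:max} applies with $r=2+\gamma/2$. We use the usual dyadic grouping of lengths. By Markov's inequality, for each integer $j\ge0$,
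\[
\Pr\Big(\max_{n<2^{j+1}}|S_n|>\sqrt{2^jL}\Big)\le\frac CL,\qquad
\Pr\Big(\max_{n<2^{j+1}k}|S_n|>2^{j-1}k\Big)\le\frac{C}{2^jk}.
\]
The first event covers violations of \eqref{eq:E1} with $2^j\le|I|<2^{j+1}$, and only $j\le\log_2T$ is needed. The second covers violations of \eqref{eq:E2} with $2^jk\le|I|<2^{j+1}k$. Summing over $j$ and the six sequences gives
\[
\Pr(\mathcal{E}^c)\le\frac{C\log T}{L}+\frac{C\log(eL)}{L}\le\frac{C}{a_T},
\]
as required. \qed

\subsection{Proof of Corollary \ref{cor:cs}}

Each theorem was obtained from Lemma \ref{lem:reduce}. On the same event, that lemma gives posterior mass at least $1-T^{-1}$ to $\{t:|t-t_0|\le\epsilon_T\}$. This set has at most $2\epsilon_T+1$ elements, and for $T\ge1/\alpha$ the set $\mathcal{CS}(\alpha)$ is no larger. \qed

\end{document}
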